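# The Generalization Error of Dictionary Learning with Arbitrary Monotone Penalties

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the learning of an $m\times d$ dictionary with unit-norm columns from $n$ samples, when the loss is a Moreau envelope plus a penalty $g$ on the code. Let $r=\min\{m,d\}$. For every separable $g$ that is even and non-decreasing in each $|a_j|$, the empirical risk converges uniformly at rate $r\sqrt{d\log(ed/r)/n}$. The bound has no factor $\log n$ and does not depend on $g$, which need not be continuous, coercive or algebraic. When $r$ is at least a large multiple of $\log d$, a lower bound for MCP and SCAD shows that this rate is sharp: up to a constant if $d\ge r^{1+\Omega(1)}$, and up to $\log^2r$ otherwise. Monotonicity cannot be dropped. Without it the worst-case rate is exactly $n^{-2/r}$ for $r\ge5$. These results strengthen the bound of Georgogiannis (2018) for separable penalties and correct the bound stated there for bounded ones.

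## 1. Introduction

Sparse coding (Olshausen & Field, 1997) represents signals by combining a few columns of a learned matrix. Let $X_1,\dots,X_n$ be independent samples from a probability measure $\mu$ on the ball of radius $T$ in $\mathbb R^m$, and let $\mathfrak D$ be the set of $m\times d$ matrices with unit-norm columns. A loss $f_D$ defines the population and empirical risks
$$\mathcal R(D)=\int f_D\,d\mu,\qquad \mathcal R_n(D)=\frac1n\sum_{i=1}^nf_D(X_i).$$
The excess risk of an empirical risk minimizer is at most twice
$$\Delta_n:=\sup_{D\in\mathfrak D}|\mathcal R_n(D)-\mathcal R(D)|.$$

We work with the losses of Georgogiannis (2018). Writing $|\cdot|$ for the Euclidean norm, they are
$$f_D(x)=\inf_{a\in\mathbb R^d}\{\Phi(x-Da)+g(a)\},\qquad \Phi(v)=\inf_z\{\tfrac12|v-z|^2+h(|z|)\}.\tag{1}$$
The squared, Huber and truncated quadratic errors are instances of $\Phi$. Our question is how large $\Delta_n$ can be when $g$ does not force the codes to stay bounded.

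Section 3 gives one bound for all separable monotone penalties. Section 4 shows that bounded penalties essentially attain it. Section 5 finds the rate for unrestricted penalties. All proofs are in Appendix A.

### 1.1. Related Work and Contribution

Maurer & Pontil (2010), Vainsencher et al. (2011), Gribonval et al. (2015) and Liu et al. (2016) control the size of the code, either through $g$ or through a coherence-type condition on $D$. Their bounds diverge with that size. Gribonval et al. name the arctangent penalty as an example outside their framework.

The closest work is Georgogiannis (2018). Its Theorem 1 treats $g(a)=\sum_j\hat g(a_j)$ with $\hat g$ continuous, even and strictly increasing. The bound has order $\sqrt{md\log(n\Lambda)/n}$, where $\Lambda=d\,\hat g^{-1}(e_h(T))/T$ and $e_h$ is the Moreau envelope of $h$. The argument reaches bounded $\hat g$ only if $\sup\hat g>e_h(T)$. Theorems 2 and 3 of that paper state a bound of order $(m+d)\sqrt{\log n/n}$ for $k$-sparse codes and for every bounded lower semicontinuous $g$.

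For semi-algebraic $h$ and $g$ one can also use pseudo-dimension bounds (Goldberg & Jerrum, 1995; Le et al., 2026; Nguyen & Nguyen, 2026). These depend on the number and degrees of the defining polynomials, so they are not uniform in the penalty.

Our main contribution is Theorem 1. In the setting of Theorem 1 of Georgogiannis (2018), it replaces
$$md\log(n\Lambda)\qquad\text{by}\qquad rd\,\min\{\log(e+\Lambda),\ r\log(ed/r)\}.$$
The second term of the minimum remains valid when $\Lambda=\infty$, and without continuity or strict monotonicity. Theorem 2 gives a nearly matching lower bound and shows that the stated bound $(m+d)\sqrt{\log n/n}$ is false in its dependence on the dimensions. Theorem 3 shows that, for general bounded penalties, it is also false in its dependence on $n$.

## 2. Preliminaries and Technical Remarks

**Definition 1.** A function $\mathbb R\to[0,+\infty]$ is *monotone* if it is even, vanishes at $0$, and is non-decreasing on $[0,\infty)$.

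Throughout, $h$ is monotone and $g:\mathbb R^d\to[0,+\infty]$ satisfies $g(0)=0$. The letters $c,C$ denote positive absolute constants, and $c_r,C_r$ depend only on $r=\min\{m,d\}$. Put
$$e_h(t)=\inf_u\{\tfrac12(t-u)^2+h(u)\},\qquad \psi(s)=e_h(\sqrt s).$$

**Lemma 1.** *In every dimension, $\Phi(v)=e_h(|v|)$, the function $\frac12|v|^2-\Phi(v)$ is convex, and $\min\{\Phi,\frac12\}$ is $1$-Lipschitz. The function $\psi$ is non-decreasing and $\frac12$-Lipschitz, with $\psi(0)=0$.*

Replacing $h(u)$ by $h(Tu)/T^2$ and $g(a)$ by $g(Ta)/T^2$ reduces every statement to $T=1$. All lemmas, propositions and proofs use this normalization.

Each $D\in\mathfrak D$ factors as $D=UA$, where $U\in\mathbb R^{m\times r}$ has orthonormal columns and $A\in\mathbb R^{r\times d}$ has unit-norm columns. On $\Omega=\{(y,s)\in\mathbb R^r\times[0,\infty):|y|^2+s\le1\}$ define
$$F_A(y,s)=\inf_a\{\psi(s+|y-Aa|^2)+g(a)\}.$$
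Then $f_D(x)=F_A(U^\top x,|x|^2-|U^\top x|^2)$. Comparison with $a=0$ shows that $0\le F_A\le e_h(1)\le\frac12$, and that the infimum may be restricted to codes with
$$g(a)\le e_h(1),\qquad |y-Aa|\le1,\qquad |Aa|\le2.\tag{2}$$
Restricting to $|Aa|\le2$ and expanding the square gives
$$|F_A(y,s)-F_A(y',s')|\le2|y-y'|\quad\text{if }|y|^2+s=|y'|^2+s'.\tag{3}$$
The same restriction shows that each $f_D$ is continuous on the ball. The loss class is therefore separable in the supremum norm, and $\Delta_n$ is measurable.

**Definition 2.** $M(\varepsilon)$ is the largest number of functions $F_A$ whose pairwise distances in the supremum norm on $\Omega$ exceed $\varepsilon$.

**Lemma 2.** *For every integer $J\ge1$,*
$$\mathbb E\Delta_n\le2^{1-J}+\frac C{\sqrt n}\Big(r+\sum_{j=1}^{J+1}2^{-j}\sqrt{\log M(2^{-j})}\Big).$$

The factorization and the Gaussian comparison used for $U$ come from Maurer & Pontil (2010). Combining them with chaining over $F_A$ avoids the factor $\log n$.

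## 3. The case of a separable and monotone $g$, and related penalties

**Theorem 1.** *Suppose that one of the following holds, and define $\kappa$ accordingly.*

- *(a) $g(a)=\sum_{j=1}^dg_j(a_j)$ with every $g_j$ monotone. Then $\kappa=r\log(ed/r)$.*
- *(b) $g$ is as in (a) on vectors with at most $k$ nonzero entries, $1\le k\le d$, and is $+\infty$ elsewhere. Then $\kappa=k\log(ed/k)$.*
- *(c) $g(-a)=g(a)$ and the sublevel sets of $g$ are convex. Then $\kappa=\log(ed)$.*
- *(d) $\|a\|_1\le\Lambda T$ whenever $g(a)\le e_h(T)$. Then $\kappa=\log(e+\Lambda)$.*

*For every $\mu$ and $n$ we have $\mathbb E\Delta_n\le CT^2\sqrt{rd\kappa/n}$. With probability at least $1-\delta$,*
$$\Delta_n\le CT^2\sqrt{\frac{rd\,\kappa}n}+e_h(T)\sqrt{\frac{\log(1/\delta)}{2n}}.\tag{4}$$

Case (a) is the main one, and case (d) is the usual Lipschitz argument combined with Lemma 2. In cases (a) to (c) the map $D\mapsto f_D$ can be discontinuous, so a net of dictionaries does not give a net of losses. We use the following notion instead.

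**Definition 3.** Let $\ell\ge3$ be an integer. An *$\ell$-description* of $g$ of size $N$ consists of levels $\lambda_i\ge0$ and nonempty convex sets $K_i=-K_i\subset\mathbb R^d$, $i\le N$, such that:

- **(D1)** Every $a$ with $g(a)\le1$ lies in some $K_i$ with $\lambda_i\le g(a)+1/\ell$.
- **(D2)** For all $A\in\mathbb R^{r\times d}$, $i\le N$ and $a\in K_i$, there is $a'$ with $Aa'=Aa$ and $g(a')\le\lambda_i+3/\ell$.

**Proposition 1.** *If $g$ has an $\ell$-description of size $N$, then $M(9/\ell)\le(CNd^4\ell)^{rd}$.*

**Proposition 2.** *Every $g$ as in (a) has an $\ell$-description of size at most $(\ell+1)(ed/r)^{2\ell r}$.*

In outline, the proof of Theorem 1(a) has three steps.

1. We list the few expensive coordinates of a code and convexify the others. By the Shapley–Folkman lemma this changes the loss very little. The idea is borrowed from duality gap estimates (Aubin & Ekeland, 1976) and knapsack approximation schemes (Frieze & Clarke, 1984).
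2. For each convex set, we encode $A$ by the orthogonal projector onto its graph, in coordinates adapted to that set. The projectors are bounded rational functions of $A$, so counting sign patterns covers them all at once.
3. The resulting entropy is $O(rd\kappa/\varepsilon)$, for which the series in Lemma 2 converges.

**Example 1.** Case (a) contains MCP, SCAD, capped $\ell_1$, $\lambda\|a\|_0$, $\lambda\|a\|_p^p$, and the logarithmic and arctangent penalties, for all values of their parameters. In particular, the restriction on tuning parameters in Example 2 of Georgogiannis (2018) is unnecessary. Case (c) contains every norm, with a bound independent of the regularization weight.

**Remark 1.** The first term of (4) has prefactor $T^2$, whereas Georgogiannis (2018) has $e_h(T)$. The comparison in Section 1.1 is for fixed $h$ and $T$.

## 4. The case of a separable, monotone and bounded $g$: a lower bound

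Lower bounds require a loss that does not degenerate. We assume that for some $\beta>0$,
$$e_h(t)\ge\beta t^2\qquad(0\le t\le T).\tag{5}$$
This holds for the squared, Huber and truncated quadratic errors.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Assume (5) and $r\ge C_0\log(2d)$. Let $g(a)=\sum_j\hat g(a_j)$, where $\hat g$ is any monotone function with $\sup\hat g=\beta T^2/(5r)$. Then there is a finitely supported $\mu$ such that, for all $n$,*
$$\mathbb E\Delta_n\ge\frac{c\beta T^2}{L_0^2}\min\Big\{1,\ r\sqrt{\frac{d\log(ed/r)}n}\Big\},\qquad L_0=1+\frac{\log r}{\log(2d/r)}.$$

The theorem applies to suitably scaled MCP, SCAD and $\ell_0$ penalties. We always have $L_0\le1+\log_2r$, and $L_0\le1+1/\epsilon$ if $d\ge r^{1+\epsilon}$. In the latter range, Theorem 1(a) is optimal up to a constant, including its logarithm.

The proof stores many bits in each real parameter and reads them through the choice of support. It adapts the bit-extraction idea of VC lower bounds (Goldberg & Jerrum, 1995; Bartlett et al., 1998). It also uses the fact, exploited by Vainsencher et al. (2011), that nearly dependent atoms can span an arbitrary direction. The additional difficulty is that a penalty allows a few extra atoms at little cost, so the reading mechanism must resist them.

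**Remark 2.** Take $m=d$ and $n=d^3$. The tail bound in Theorem 3 of Georgogiannis (2018) would give $\mathbb E\Delta_n=O(\sqrt{\log d/d})$ for MCP, whereas Theorem 2 gives $\mathbb E\Delta_n=\Omega(\log^{-2}d)$. That bound therefore cannot hold. The dictionaries of Appendix A.6 work unchanged under the constraint $\|a\|_0\le k_0$, with $k_0$ defined there, so the shatter coefficient bound used for $k$-sparse codes in that paper fails too.

## 5. The case of an arbitrary $g$

**Theorem 3.** *(i) For every $g$, every $\mu$ and every $n\ge2$,*
$$\mathbb E\Delta_n\le C_rT^2\cdot\begin{cases}n^{-1/2},&r\le3,\\ n^{-1/2}\log n,&r=4,\\ n^{-2/r},&r\ge5.\end{cases}$$

*(ii) Assume (5) and $r\ge5$. There are a measure $\mu$ and a penalty $g(a)=\sum_jg_j(a_j)$, with every $g_j$ even, bounded, Lipschitz and zero at $0$, such that almost surely*
$$\Delta_n\ge c_r\beta T^2n^{-2/r}\qquad\text{for all }n.$$

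The penalty in (ii) does not depend on $n$. It is bounded and continuous, so the rate $\sqrt{\log n/n}$ does not hold for all bounded lower semicontinuous penalties. It also satisfies every hypothesis of Theorem 1(a) except that the $g_j$ be non-decreasing.

Part (i) uses the $c$-transform argument by which Hundrieser et al. (2022) show that empirical optimal transport adapts to the smaller of two dimensions.

## 6. Conclusions

Separability and monotonicity alone give the rate $r\sqrt{d\log(ed/r)/n}$ over all unit-norm dictionaries and all losses of the form (1). Common bounded penalties essentially attain this rate, and removing monotonicity changes the exponent of $n$.

The factor $L_0^2$ in Theorem 2 and the logarithm at $r=4$ in Theorem 3 are not resolved here. Our lower bounds concern the uniform deviation $\Delta_n$ and do not determine the minimax excess risk.

## Appendix A. Proofs

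### A.1. Standard tools and proof of Lemma 1

Besides symmetrization and the bounded differences inequality, we use the following results.

- **Sign patterns** (Warren, 1968; Goldberg & Jerrum, 1995). If $s\ge p$, then $s$ polynomials of degree at most $\nu\ge1$ in $p$ real variables realize at most $(8e\nu s/p)^p$ sign vectors in $\{-,0,+\}^s$.
- **Shapley–Folkman** (Starr, 1969). For nonempty $E_j\subset\mathbb R^p$, every point of $\sum_j\operatorname{conv}E_j$ is a sum of points $z_j\in\operatorname{conv}E_j$, at most $p$ of which lie outside $E_j$.
- **John** (1948). For compact convex $K=-K\subset\mathbb R^d$, there is a possibly singular $d\times d$ matrix $W$ with $W\mathbb B\subset K\subset\sqrt d\,W\mathbb B$, where $\mathbb B$ is the unit ball.
- **Sudakov–Fernique** (see Vershynin, 2018). If separable centered Gaussian processes satisfy $\mathbb E(Z_s-Z_t)^2\le\mathbb E(Y_s-Y_t)^2$ for all $s,t$, then $\mathbb E\sup Z\le\mathbb E\sup Y$.
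- **Sauer–Shelah** (see Vershynin, 2018). For $0<x\le\nu$, a subset of $\{0,1\}^\nu$ with more than $(e\nu/x)^x$ elements shatters a set of more than $x$ coordinates.
- **Bronshtein** (1976). Uniformly bounded, uniformly Lipschitz convex functions on a cube in $\mathbb R^r$ have metric entropy $O(\varepsilon^{-r/2})$ in the supremum norm.

*Proof of Lemma 1.* For fixed $|z|$, the best $z$ in (1) is aligned with $v$, so $\Phi(v)=e_h(|v|)$. The function $\frac12|v|^2-\Phi(v)$ is a supremum of affine functions.

If $0\le t'<t$ and $u\ge0$, then $u'=(u-t+t')_+$ satisfies $u'\le u$ and $|t'-u'|\le|t-u|$. Hence $e_h$ is non-decreasing on $[0,\infty)$.

Finally, $\sqrt{2e_h(t)}$ is the distance from $(t,0)$ to the set $\{(u,\sqrt{2h(u)}):h(u)<\infty\}$, which contains the origin. It is therefore $1$-Lipschitz and at most $|t|$. This gives $|e_h(t)-e_h(t')|\le\frac12|t^2-t'^2|$ for $t,t'\ge0$. It also shows that $\min\{\Phi,\frac12\}=\frac12\min\{\sqrt{2\Phi},1\}^2$ is $1$-Lipschitz. ∎

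### A.2. Proof of Lemma 2

Let $\mathcal N_j$ be a maximal family of functions $F_A$ with pairwise distances above $2^{-j}$. Let $\pi_jF\in\mathcal N_j$ be within $2^{-j}$ of $F$. Replacing $F_A$ by $\pi_JF_A$ and applying Gaussian symmetrization gives
$$\mathbb E\Delta_n\le2^{1-J}+\frac{\sqrt{2\pi}}n\,\mathbb E\sup_{F\in\mathcal N_J,\,U}|Z_{F,U}|,\qquad Z_{F,U}=\sum_i\gamma_iF(U^\top X_i,|X_i|^2-|U^\top X_i|^2),$$
where the $\gamma_i$ are independent standard Gaussians.

Condition on the sample. By (3),
$$\mathbb E(Z_{F,U}-Z_{F',U'})^2\le2n\|F-F'\|_\infty^2+8\sum_i|(U-U')^\top X_i|^2.$$
Take independent standard Gaussians $\xi_{j,G}\in\mathbb R$ for $G\in\mathcal N_j$, and $\zeta_i\in\mathbb R^r$. Set
$$Y_{F,U}=4\sqrt n\sum_{j=1}^{J+1}2^{-j}\xi_{j,\pi_jF}+\sqrt8\sum_i\langle\zeta_i,U^\top X_i\rangle.$$

Distinct $F,F'\in\mathcal N_J$ are at a distance $\theta\in(2^{-J},\frac12]$. Hence some $1\le j\le J+1$ satisfies $2^{1-j}<\theta\le2^{2-j}$. For this $j$ we have $\pi_jF\ne\pi_jF'$, which contributes $32n4^{-j}\ge2n\theta^2$ to the variance of the increment of $Y$. By Sudakov–Fernique,
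$$\mathbb E\sup Z\le\mathbb E\sup Y\le4\sqrt n\sum_{j=1}^{J+1}2^{-j}\sqrt{2\log M(2^{-j})}+\sqrt{8r}\;\mathbb E\Big\|\sum_iX_i\zeta_i^\top\Big\|_F.$$
The last expectation is at most $\sqrt{nr}$. By symmetry, and since each $Z_{F,U}$ has variance at most $n/4$, we have $\mathbb E\sup|Z|\le2\mathbb E\sup Z+\sqrt n/2$. ∎

### A.3. Proof of Proposition 1

Put $\varepsilon=3/\ell$ and
$$\tilde F_A(y,s)=\min_{i\le N}\{\lambda_i+\psi(s+\operatorname{dist}(y,AK_i)^2)\}.$$
Conditions (D1) and (D2) give $\|F_A-\tilde F_A\|_\infty\le\varepsilon$.

Take a finite family of matrices whose functions $F_A$ are pairwise more than $3\varepsilon$ apart. The distances $\operatorname{dist}(y,AK_i)$ are at most $1$, and $\psi$ is $\frac12$-Lipschitz. So for each pair $A\ne A'$ in the family there are $i$ and $|y|\le1$ with
$$|\operatorname{dist}(y,AK_i)-\operatorname{dist}(y,A'K_i)|>\varepsilon.\tag{6}$$
These finitely many inequalities persist if we intersect each $K_i$ with a sufficiently large centered ball and take the closure. We may thus assume that $K_i$ is compact, with John matrix $W_i$.

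Let $G_i(A)=\begin{pmatrix}I\\AW_i\end{pmatrix}$. The orthogonal projector onto its range is
$$\Pi_i(A)=G_i(G_i^\top G_i)^{-1}G_i^\top.$$
This matrix has order $d+r\le2d$. Each entry lies in $[-1,1]$ and equals $P(A)/Q(A)$, where $P,Q$ are polynomials of degree at most $2d$ and $Q=\det(G_i^\top G_i)\ge1$.

Consider the polynomials $P-\tau Q$, for all $i$, all entries, and all $\tau$ in a uniform grid on $[-1,1]$ of mesh at most $\varepsilon/(4d\sqrt{d+1})$. Their number lies between $rd$ and $CNd^4/\varepsilon$. They therefore realize at most $(CNd^4/\varepsilon)^{rd}$ sign vectors. It remains to show that two matrices with the same sign vector cannot satisfy (6).

For such $A,A'$, corresponding entries of the projectors differ by at most the mesh, so
$$\|\Pi_i(A)-\Pi_i(A')\|_{\rm op}\le\frac{\theta}{\sqrt{d+1}},\qquad\theta=\varepsilon/2.$$
Let $z$ be the point of $AK_i$ nearest to $y$. Since $AK_i$ is convex and contains $0$, we have $|z|\le1$. Write $z=AW_ib$ with $W_ib\in K_i$ and $|b|\le\sqrt d$.

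The vector $(b',z')=\Pi_i(A')(b,z)$ is within $\theta$ of $(b,z)$. Moreover $z'=A'W_ib'$, and $W_ib'\in K_i+\theta K_i=(1+\theta)K_i$. Hence $z'/(1+\theta)\in A'K_i$, and
$$\Big|\frac{z'}{1+\theta}-z\Big|\le|z'-z|+\theta|z|\le\varepsilon.$$
Thus $\operatorname{dist}(y,A'K_i)\le\operatorname{dist}(y,AK_i)+\varepsilon$. Exchanging $A$ and $A'$ rules out (6). ∎

### A.4. Proof of Proposition 2

Let $\bar g_j$ be $g_j$ rounded down to a multiple of $1/(\ell d)$, with $+\infty$ left unchanged. It is monotone, and $\bar g=\sum_j\bar g_j$ satisfies $\bar g\le g\le\bar g+1/\ell$. Each set $I_j(v)=\{t:\bar g_j(t)\le v\}$, $v\ge0$, is a symmetric interval. Put $\tau=1/(\ell r)$.

A *pattern* is a vector $v\in[0,1]^d$ of multiples of $1/(\ell d)$, with $\sum_jv_j\le1$, whose nonzero entries all exceed $\tau$. A pattern has at most $\ell r$ nonzero entries. There are $\binom{\ell d}k$ sequences of $k$ positive integers with sum at most $\ell d$. So the number of patterns is at most
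$$\sum_{k\le\ell r}\binom dk\binom{\ell d}k\le\Big(\sum_{k\le\ell r}\binom{\ell d}k\Big)^2\le(ed/r)^{2\ell r}.$$

For a pattern $v$, define the planar sets
$$E_j=\begin{cases}I_j(v_j)\times\{v_j\},&v_j>0,\\ \{(t,\bar g_j(t)):t\in I_j(\tau)\},&v_j=0.\end{cases}$$
For each level $\lambda\in\{0,1/\ell,\dots,1\}$, let
$$K_{v,\lambda}=\Big\{a:\text{ there is }w\text{ with }(a_j,w_j)\in\operatorname{conv}E_j\text{ for all }j\text{ and }\sum_jw_j\le\lambda\Big\}.$$
These sets are convex and symmetric. Discard the empty ones.

For (D1), let $g(a)\le1$ and $w_j=\bar g_j(a_j)$. Put $v_j=w_j$ if $w_j>\tau$, and $v_j=0$ otherwise. Let $\lambda$ be $\bar g(a)$ rounded up to a multiple of $1/\ell$. Then $a\in K_{v,\lambda}$ and $\lambda\le g(a)+1/\ell$.

For (D2), let $a\in K_{v,\lambda}$ with witness $w$. Apply Shapley–Folkman in $\mathbb R^{r+1}$ to the images of the $E_j$ under $(t,u)\mapsto(tA_j,u)$, where $A_j$ is column $j$ of $A$. We obtain $(a'_j,w'_j)\in\operatorname{conv}E_j$ with
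$$Aa'=Aa,\qquad\sum_jw'_j\le\lambda,$$
and at most $r+1$ of these pairs lie outside $E_j$.

A pair in $E_j$ satisfies $\bar g_j(a'_j)\le w'_j$. A pair outside $E_j$ has $v_j=0$, since otherwise $E_j$ is convex. For such a pair $a'_j\in I_j(\tau)$ and $w'_j\ge0$, so $\bar g_j(a'_j)\le w'_j+\tau$. Altogether,
$$g(a')\le\lambda+(r+1)\tau+1/\ell\le\lambda+3/\ell.\qquad∎$$

### A.5. Proof of Theorem 1

We claim that in each case
$$\log M(\varepsilon)\le Crd\kappa/\varepsilon\qquad(0<\varepsilon\le\tfrac12).\tag{7}$$
In cases (a) to (c) we have $\kappa\ge\log(ed)$. By Proposition 1 with $\ell=\lceil9/\varepsilon\rceil$, it suffices to find an $\ell$-description with $\log N\le C\ell\kappa$.

*Case (a).* This is Proposition 2.

*Case (b).* Choose a set $S$ of $k$ coordinates and non-negative multiples $(v_j)_{j\in S}$ of $1/(k\ell)$ with sum $\lambda\le2$. Assign the level $\lambda$ to the box
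$$\{a:\operatorname{supp}a\subset S,\ g_j(a_j)\le v_j\text{ for }j\in S\}.$$
Rounding costs up gives (D1), and $a'=a$ gives (D2). The size is $\binom dk\binom{2k\ell+k}k\le(ed/k)^k(3e\ell)^k$.

*Case (c).* Take $K_i=\{g\le i/\ell\}$ and $\lambda_i=i/\ell$ for $0\le i\le\ell$.

*Case (d).* Suppose $\theta=\Lambda\max_j|A_j-A'_j|\le1$. For a code satisfying (2), we have $|y-A'a|^2\le|y-Aa|^2+3\theta$. By symmetry, $\|F_A-F_{A'}\|_\infty\le3\theta/2$. A net of the sphere for each column gives $M(\varepsilon)\le(1+6\Lambda/\varepsilon)^{rd}$, which implies (7).

Insert (7) into Lemma 2 and let $J\to\infty$. Since $\sum_j2^{-j/2}<\infty$ and $r\le\sqrt{rd\kappa}$, the bound on $\mathbb E\Delta_n$ follows. Changing one sample changes $\Delta_n$ by at most $e_h(1)/n$, so the bounded differences inequality gives (4). ∎

### A.6. Proof of Theorem 2

We build a linear system whose sparse solutions read one bit from a stored array, and then turn the system into a dictionary.

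**Step 1: parameters.** Let $q\ge2$ be the largest power of two not exceeding $2d/r$. Put $L=\lceil\log r/\log q\rceil$, so that $L\le2L_0$. Let $w$ be the largest power of two not exceeding $r/(40L)$, and put $p=w/32$.

We have $L\log(2d)\le C(\log(2d)+\log^2r)$. If $C_0$ is large, it follows that $w\ge100\log(2d)$. In particular $p\ge2$ is a power of two.

A Hamming ball of radius $w/4$ occupies at most a fraction $e^{-w/8}$ of $\{0,1\}^w$. Greedy selection therefore gives $d$ binary words at pairwise distance at least $w/4$. Taking their graphs, and their normalized sign vectors, we obtain sets $S_j\subset\{1,\dots,2w\}$ and unit vectors $u_j\in\mathbb R^w$, $j\le d$, with
$$|S_j|=w,\qquad|S_j\cup S_{j'}|\ge\tfrac54w,\qquad\langle u_j,u_{j'}\rangle\le\tfrac12\qquad(j\ne j').$$

**Step 2: gates.** A *gate* is a block of real variables subject to homogeneous linear equations, together with some linear forms. One of the forms is called $t$. The *weight* of a solution is its number of nonzero variables. For each gate we specify a nominal weight, and we say which solutions with $t=1$ are *regular*.

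*Table.* Given entries $y_1,\dots,y_N$ with $N\le d$, the variables are $\chi\in\mathbb R^N$ and $\Xi\chi\in\mathbb R^{2w}$. Column $j$ of $\Xi$ has support $S_j$, and the nonzero entries of $\Xi$ are algebraically independent over $\mathbb Q$. The forms are $t=\sum_j\chi_j$ and the output $\sum_j\chi_jy_j$. A solution is regular if $\chi$ is a standard basis vector. The nominal weight is $w+1$.

Let $J=\operatorname{supp}\chi\ne\emptyset$ and $S=\bigcup_{j\in J}S_j$. Suppose that $\Xi\chi$ vanishes on exactly $k$ rows in $S$. Each such row expresses one of its nonzero entries rationally through its other entries and the ratios of the $\chi_j$. These ratios are generated by $|J|-1$ numbers, so comparing transcendence degrees gives $k\le|J|-1$. The weight is thus $|J|+|S|-k\ge|S|+1$. Regular solutions have nominal weight, and irregular ones exceed it by at least $w/4$.

*Switch.* Let $p'\le p$, and let $2\le q'\le q$ divide $p'$. For each $0\le i<q'$ there are $w$ variables. They are constrained to be the values, at $w$ fixed distinct points, of a polynomial with coefficient vector $(t_i,v^i)\in\mathbb R^{1+p'}$. The coefficients are linear forms in these variables.

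Split $\mathbb R^{p'}$ into $q'$ consecutive blocks of equal length, numbered from $0$. The forms are
$$t=\sum_it_i,\quad\text{input}=\sum_iv^i,\quad\text{output}=\sum_i(\text{block }i\text{ of }v^i),\quad\text{offset}=\sum_it_i\,\frac{ip'}{q'}.$$
A solution is regular if only one pair $(t_i,v^i)$ is nonzero. The nominal weight is $w$. Regular solutions have weight in $[w-p',w]$, and irregular ones have weight at least $2(w-p')\ge\frac54w$.

Since $p\le q^L$, at most $L$ switches in series reduce an input in $\mathbb R^p$ to a scalar. Call this series a *selector*, and define its *index* as $t$ plus the sum of its offsets. If all its switches are regular, then its index is some $i\in\{1,\dots,p\}$ and its output is coordinate $i$ of its input. Every input and every index can be realized in this way. The input dimensions of its switches sum to at most $2p$.

*Word gate.* Let $\rho=\lfloor p/(8L)\rfloor$, and take a prime in $(p,2p]$. Let $\Theta$ be the $\rho\times p$ integer matrix whose $(i,s)$ entry is the residue of $s^{i-1}$ modulo that prime. Any $\rho$ columns are independent modulo the prime, hence over $\mathbb R$. If $\rho=0$, the matrix is empty.

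On $\{0,\dots,q-1\}^p$, the map $\Theta$ takes at most $(2p^2q)^\rho\le q^{4L\rho}\le q^{p/2}$ values. Some value $\theta_0$ is therefore taken on a set $\mathcal W$ of at least $q^{p/2}$ words. Let $\mathcal W'\supset\mathcal W$ consist of the real solutions of $\Theta z=\theta_0$ with at most $\rho$ coordinates outside $\{0,\dots,q-1\}$. This set is finite, because any $\rho$ coordinates of a solution are determined by the others. Fix $\xi\in\mathbb R^p$ such that $z\mapsto\langle\xi,z\rangle$ is injective on $\mathcal W'$.

The variables of the gate are $64L$ equal copies of each of the numbers $\chi_{s,y}$, where $1\le s\le p$ and $0\le y<q$. Its output is $z$, with $z_s=\sum_yy\chi_{s,y}$. Its equations are
$$\sum_y\chi_{s,y}=t\ \text{ for all }s,\qquad\Theta z=t\theta_0.$$
A solution is regular if $z\in\mathcal W'$. The nominal weight is $64Lp=2Lw$.

Every solution with $t=1$ has at least the nominal weight, and every $z\in\mathcal W$ is realized with exactly that weight. In an irregular solution, at least $\rho+1$ indices $s$ have two or more nonzero $\chi_{s,y}$. Its weight then exceeds the nominal one by at least $64L(\rho+1)\ge w/4$.

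**Step 3: the system.** Fix an array of words $W_{ji}\in\mathcal W$, with $j\le\lfloor d/2\rfloor$ and $i\le p$. Take four tables, two selectors and one word gate. Equate all their forms $t$, and add the following equations.

1. Table 1 has entries $\big((\langle\xi,W_{ji}\rangle)_{i\le p},\,u_j\big)$. The first component of its output is the input of selector 1.
2. The output of selector 1 equals $\langle\xi,z\rangle$, where $z$ is the output of the word gate. The input of selector 2 is $z$.
3. Tables 2 and 3 have entries $(i,u_i)$, $i\le p$. The first components of their outputs equal the indices of selectors 1 and 2, respectively.
4. Table 4 has an entry $(y,u_l)$ whenever $0\le y<q$, $1\le l\le\log_2q$, and bit $l$ of $y$ is $1$. The first component of its output equals the output of selector 2.

The number of variables is at most
$$\lfloor d/2\rfloor+2p+q\log_2q+8w+4Lqw\le d/2+10Lqw\le d.$$
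Pad with variables constrained to vanish, and let $E\subset\mathbb R^d$ be the solution space. Let $k_0$ be the total nominal weight, and put $k_1=k_0+w/8$. Then
$$k_0\le4(w+1)+4Lw\le9Lw,\qquad k_1\le10Lw\le r/4.$$

For $b\in E$, let $Vb\in\mathbb R^{1+4w}$ be $5^{-1/2}$ times the vector formed by $t$ and the second components of the four table outputs. Extend $V$ linearly to $\mathbb R^d$.

For an address $\omega=(j,i,s,l)$, define the unit vector
$$x_\omega=5^{-1/2}(1,u_j,u_i,u_s,u_l).$$
Say that $\omega$ is *on* if bit $l$ of digit $s$ of $W_{ji}$ is $1$, and *off* otherwise.

**Claim.** *If $\omega$ is on, then $x_\omega=Vb$ for some $b\in E$ of weight at most $k_0$. If $\omega$ is off, then $|Vb-x_\omega|^2\ge1/10$ for every $b\in E$ of weight less than $k_1$.*

For the first assertion, use the regular solutions that select $j,i,s$, the word $z=W_{ji}$, and the entry $(z_s,u_l)$.

For the second, if $t=0$ then the first coordinate already contributes $1/5$. Otherwise consider $b/t$. Only switches can fall below nominal weight, and together they save at most $4p=w/8$. One irregular gate would therefore make the weight at least $k_0+w/4-w/8=k_1$. So all gates are regular, and $Vb=tx_{\omega'}$ for some $\omega'=(j',i',s',l')$.

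Equations 1 to 3 and the choice of $\xi$ force $z=W_{j'i'}$. Equation 4 then shows that $\omega'$ is on, so $\omega'\ne\omega$. Hence $-\frac35\le\langle x_\omega,x_{\omega'}\rangle\le\frac9{10}$. The squared distance from $x_\omega$ to the line through $x_{\omega'}$ is thus at least $0.19$, which proves the claim.

**Step 4: the dictionary.** Take a matrix $H_0$ with kernel $E$, and put $H=\Gamma H_0$, where $\Gamma$ is a Gaussian matrix with $k_1$ rows. Almost surely $\Gamma$ is injective on the span of any $k_1$ columns of $H_0$. Fix such a $\Gamma$. Then $E\subset\ker H$, and every vector in $\ker H$ of weight at most $k_1$ belongs to $E$. No gate has a solution of weight one, so $H$ has no zero column.

For $\eta>0$, stack $H/\eta$, then $V$, then zero rows, to form an $m\times d$ matrix. This is possible since $k_1+1+4w\le r$. Let $D$ be this matrix with each column divided by its norm $n_j$, and place $x_\omega$ in the rows occupied by $V$. Writing $b_j=a_j/n_j$, we have $1/n_j=O(\eta)$ and
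$$|x_\omega-Da|^2=\eta^{-2}|Hb|^2+|Vb-x_\omega|^2.$$
In this step the implied constants are independent of $\eta$ and $a$.

Put $\sigma=\sup\hat g=\beta/(5r)$ and $\gamma=\sigma w/16$. Then $\gamma\ge c\beta/L$ and $\sigma k_0+\gamma<\sigma k_1\le\beta/20$. We show that for small $\eta$,
$$f_D(x_\omega)\le\sigma k_0\ \text{ if }\omega\text{ is on},\qquad f_D(x_\omega)\ge\sigma k_0+\gamma\ \text{ if }\omega\text{ is off}.\tag{8}$$
The first inequality follows from the claim.

For the second, choose $t_0>0$ with $k_1\hat g(t_0)\ge\sigma k_0+\gamma$. Given a code $a$, let $S=\{j:|a_j|\ge t_0\}$. If $|S|\ge k_1$, the penalty alone is large enough. If $|S|<k_1$, it suffices by (5) to show that $|x_\omega-Da|^2\ge1/20$.

Suppose this fails. Then $|Hb|\le\eta$. The restriction $b_S$ of $b$ to $S$ satisfies $|b-b_S|=O(\eta)$, so $|Hb_S|=O(\eta)$. Let $b'$ be the orthogonal projection of $b_S$ onto the vectors of $\ker H$ supported in $S$. There are finitely many sets $S$, so $|b-b'|=O(\eta)$ uniformly. Now $b'\in E$ has weight less than $k_1$, and the claim gives
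$$10^{-1/2}\le|Vb'-x_\omega|\le20^{-1/2}+O(\eta).$$
This is impossible for small $\eta$, which proves (8).

**Step 5: the deviation.** View $\mathcal W$ as a set of at least $2^{\nu/2}$ binary strings of length $\nu=p\log_2q$. Since $(10e)^{\nu/10}<2^{\nu/2}$, it shatters a set $I$ of at least $\nu/10$ positions $(s,l)$.

Let $\mu$ be uniform on the points $x_{(j,i,s,l)}$ with $(s,l)\in I$. Their number is
$$P=\lfloor d/2\rfloor\,p\,|I|\ge c\,dr^2\log(ed/r)/L^2.$$
These points, and the numbers $k_0$ and $\gamma$, do not depend on the array. By choosing the array we can turn on any subset of the points.

Let $\mu_n$ be the empirical measure. Choose $D_+$ for which a point is off exactly when $\mu_n(x)>1/P$, and choose $D_-$ for the complementary assignment. By (8),
$$2\Delta_n\ge\int(f_{D_+}-f_{D_-})\,d(\mu_n-\mu)\ge\gamma\sum_x|\mu_n(x)-1/P|.$$

If $n\le P$, each summand has mean at least $(1-1/P)^n/P\ge1/(4P)$. If $n>P$, the binomial variable $n\mu_n(x)$ has variance $v\ge n/(2P)\ge\frac12$ and fourth central moment at most $3v^2+v\le5v^2$. By Hölder's inequality its mean absolute deviation is at least $\sqrt{v/5}$. In both cases,
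$$\mathbb E\Delta_n\ge\frac\gamma8\min\{1,\sqrt{P/n}\}.$$
The bounds on $\gamma$ and $P$, with $L\le2L_0$, complete the proof. ∎

### A.7. Proof of Theorem 3

**(i)** For $F=F_A$ and $z\in[-2,2]^r$, define
$$F^*(z)=\sup_{(y,s)\in\Omega}\{F(y,s)-\psi(s+|y-z|^2)\}.$$
By definition $F(y,s)\le\psi(s+|y-z|^2)+F^*(z)$. Also $F^*(Aa)\le g(a)$ whenever $|Aa|\le2$. Together with (2), these facts give
$$F(y,s)=\inf_{z\in[-2,2]^r}\{\psi(s+|y-z|^2)+F^*(z)\}.$$
Hence $\|F_A-F_{A'}\|_\infty\le\|F_A^*-F_{A'}^*\|_\infty$.

We have $\psi(s+|y-z|^2)=\Phi((y-z,\sqrt s))$ in dimension $r+1$. By Lemma 1, the function $F^*(z)+\frac12|z|^2$ is a supremum of convex functions, hence convex. It is bounded and Lipschitz with constants depending only on $r$. Bronshtein's theorem gives $\log M(\varepsilon)\le C_r\varepsilon^{-r/2}$. Now apply Lemma 2, with $2^J\asymp\sqrt n$ if $r\le4$ and $2^J\asymp n^{2/r}$ if $r\ge5$.

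**(ii)** We construct a penalty for which the loss class contains the nearest-neighbour losses of a dense family of finite sets.

Identify $\mathbb R^r$ with a coordinate subspace of $\mathbb R^m$. Let $\alpha=1/(2\sqrt r)$ and $Q'=[\alpha,2\alpha]^r$, which lies in the unit ball. Let $Q$ be the concentric cube scaled by $1/(3\sqrt r)$. Every point of $\mathbb R^r\setminus Q'$ is at distance at least $\operatorname{diam}Q$ from $Q$. Let $\mu$ be uniform on $Q$.

Choose a countable dense subset of $Q$ such that all coordinates of all its points are linearly independent over $\mathbb Q$. An independent uniform sequence has these properties almost surely. List its nonempty finite subsets as $S_1,S_2,\dots$.

For $z^1,\dots,z^r\in S_k$, the number
$$\Big|\sum_{j=2}^r(z^1_j-z^j_j)\Big|\tag{9}$$
vanishes only if $z^1=\dots=z^r$. Choose $\eta_k>0$ smaller than half of every nonzero value of (9), with $\eta_1\le1/10$ and $\eta_{k+1}\le\eta_k/10$. Put $\vartheta_k=\sqrt{1-\eta_k^2}\ge\frac12$.

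Let $D_k$ have first column $\mathbf e_1$, and column $-\vartheta_k\mathbf e_1+\eta_k\mathbf e_j$ for $2\le j\le r$. Any further columns equal $\mathbf e_1$. Each $z\in S_k$ equals $D_ka^k(z)$, where
$$a^k_1(z)=z_1+\frac{\vartheta_k}{\eta_k}\sum_{j=2}^rz_j,\qquad a^k_j(z)=\frac{z_j}{\eta_k}\quad(2\le j\le r),\qquad a_j^k(z)=0\quad(j>r).$$
Define
$$Z_j=\{0\}\cup\{\pm a^k_j(z):k\ge1,\ z\in S_k\},\qquad g_j(t)=\min\{1,\operatorname{dist}(t,Z_j)\}.$$
Each $Z_j$ is symmetric and locally finite, and the $g_j$ have the properties stated in the theorem.

*We claim that if $a\in\prod_jZ_j$ and $D_ka\in Q'$, then $D_ka\in S_k$.* The condition $D_ka\in Q'$ forces
$$a_j\in\frac\alpha{\eta_k}[1,2]\quad(2\le j\le r),\qquad a_1\in\frac{(r-1)\alpha}{\eta_k}\Big[\frac12,3\Big].$$
For each coordinate, these intervals are disjoint for different $k$, and the $k$-th one contains the corresponding coordinate of $a^k(z)$ for all $z\in S_k$. Hence $a_j=a^k_j(z^j)$ for some $z^1,\dots,z^r\in S_k$. It follows that
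$$(D_ka)_1-z^1_1=\frac{\vartheta_k}{\eta_k}\sum_{j=2}^r(z^1_j-z^j_j).$$
The left side has absolute value at most $\alpha$. The right side is either zero or larger than $1$ in absolute value. So all the $z^j$ coincide, which proves the claim.

By the claim and the choice of $Q$, we have $|x-D_ka'|\ge\operatorname{dist}(x,S_k)$ for all $x\in Q$ and $a'\in\prod_jZ_j$.

Now let $a$ be any code with $g(a)<1$, and round it coordinatewise to a nearest $a'\in\prod_jZ_j$. Then $|D_k(a-a')|\le\|a-a'\|_1=g(a)$. By Lemma 1,
$$\Phi(x-D_ka)+g(a)\ge\min\{\Phi(x-D_ka'),\tfrac12\}\ge e_h(\operatorname{dist}(x,S_k)).$$
Codes with $g(a)\ge1$ satisfy the same lower bound trivially. The code $a^k(z)$, with $z\in S_k$ nearest to $x$, attains it. Therefore
$$f_{D_k}(x)=e_h(\operatorname{dist}(x,S_k))\qquad(x\in Q).$$

Any $n$ balls of radius $c_rn^{-1/r}$ cover at most half of $Q$. By (5), $\mathcal R(D_k)\ge c_r\beta n^{-2/r}$ whenever $|S_k|\le n$. On the other hand, for any sample of $n$ points in $Q$, density provides sets $S_k$ with $|S_k|\le n$ for which $\mathcal R_n(D_k)$ is arbitrarily small. Hence $\Delta_n\ge c_r\beta n^{-2/r}$. ∎

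## References

Aubin, J.-P. and Ekeland, I. Estimates of the duality gap in nonconvex optimization. *Mathematics of Operations Research*, 1(3), 1976.

Bartlett, P. L., Maiorov, V., and Meir, R. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Computation*, 10(8), 1998.

Bronshtein, E. M. ε-entropy of convex sets and functions. *Siberian Mathematical Journal*, 17, 1976.

Frieze, A. M. and Clarke, M. R. B. Approximation algorithms for the m-dimensional 0–1 knapsack problem: worst-case and probabilistic analyses. *European Journal of Operational Research*, 15, 1984.

Georgogiannis, A. The generalization error of dictionary learning with Moreau envelopes. In *ICML*, PMLR 80:1617–1625, 2018.

Goldberg, P. W. and Jerrum, M. R. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

Gribonval, R., Jenatton, R., Bach, F., Kleinsteuber, M., and Seibert, M. Sample complexity of dictionary learning and other matrix factorizations. *IEEE Transactions on Information Theory*, 61(6), 2015.

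Hundrieser, S., Staudt, T., and Munk, A. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.

John, F. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*, 1948.

Le, T. Q., Nguyen, A. T., and Nguyen, V. A. Provably data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2602.02406, 2026.

Liu, T., Tao, D., and Xu, D. Dimensionality-dependent generalization bounds for k-dimensional coding schemes. arXiv:1601.00238, 2016.

Maurer, A. and Pontil, M. K-dimensional coding schemes in Hilbert spaces. *IEEE Transactions on Information Theory*, 56(11), 2010.

Nguyen, A. T. and Nguyen, V. A. Tight bounds for data-driven multiple hyper-parameter tuning with structured loss function. arXiv:2608.17343, 2026.

Olshausen, B. A. and Field, D. J. Sparse coding with an overcomplete basis set: a strategy employed by V1? *Vision Research*, 37(23), 1997.

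Starr, R. M. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37(1), 1969.

Vainsencher, D., Mannor, S., and Bruckstein, A. M. The sample complexity of dictionary learning. *Journal of Machine Learning Research*, 12, 2011.

Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.

Warren, H. E. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.
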